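# Discretized Shocks and Stationary Densities in Log-Linear Economies: An Arithmetic Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether Tauchen's discretization of a Gaussian AR(1) shock preserves the stationary density of a stable log-linear economy driven by that shock alone. The endogenous state may have any dimension, provided its true distribution is nondegenerate. When its coefficient matrix is rational, the stationary distribution converges in total variation, as the shock grid is refined and widened, if and only if the matrix is invertible and no eigenvalue of its inverse is an algebraic integer. In the convergent case, all sufficiently fine and wide grids produce a continuous density, and we find the leading term of its $L_1$ error. Convergence also holds for almost every stable real matrix. In the stochastic growth model it holds when the capital share is 0.36 and fails when the share is 1/3 or 1/2.

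Keywords: Stationary densities, discretization, total variation
JEL Classification Codes: C61, C63

## 1 Introduction

This paper studies what happens to the stationary density of an economy when its shock is replaced by a finite Markov chain.

The question is suggested by the two applications in Braun, Li and Stachurski (2009). In the first, they compute the stationary density of log capital in a growth model with serially correlated Gaussian productivity. In the second, they replace a shock of the same kind by the finite chain of Tauchen (1986). In both they measure error in $L_1$, because this distance controls the probability of every event. Suppose that we apply the discretization of the second application to the model of the first. Does capital still have a density, and does that density approach the true one in $L_1$?

The answer depends on the arithmetic of the capital share $\alpha$. For rational $\alpha\in(0,1)$, convergence holds exactly when $1/\alpha$ is not an integer. At $\alpha=0.36$, every sufficiently fine and wide grid gives a continuous density close to the Gaussian one. At their parameter values, $\alpha=0.5$ and shock persistence $0.9$, the distribution is singular for all but countably many grids.

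We prove the corresponding result for log-linear economies with one shock and any number of endogenous states. Such economies have deficient stochastic rank, the feature that motivates the estimators of Braun, Li and Stachurski. For rational coefficient matrices we give a necessary and sufficient condition for convergence of the joint distribution of the endogenous state. We also give sufficient conditions for linear functions of the state. Under these conditions the leading term of the $L_1$ error depends only on the mesh, the innovation variance and the number of variables observed.

Discretizations are usually assessed through moments (Kopecky and Suen, 2010; Farmer and Toda, 2017), and approximate invariant distributions through weak convergence (Santos and Peralta-Alva, 2005). Neither criterion detects the loss of a density. The closest economic work is Mitra, Montrucchio and Privileggi (2003). They identify the steady state of a growth model with two-valued IID shocks as a Bernoulli convolution and study its singularity.

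The closest mathematical work concerns these convolutions and other self-similar measures. Erdős (1939) found singular examples. Absolute continuity for classes of algebraic parameters was proved by Garsia (1962), Varjú (2019), Kittle (2021) and Kittle and Kogler (2024). Two recent preprints [23, 24] give criteria for Bernoulli convolutions with rational parameters and with algebraic parameters outside the Salem case. Kittle and Kogler (2026) show that absolutely continuous self-similar measures have $L_p$ densities for some $p>1$, and construct continuous examples. We therefore claim no novelty for the existence of densities in scalar models with IID shocks.

Those results treat independent iterations of similarities. Here the shocks are serially dependent, and the coefficient matrix may have unequal contraction rates or Jordan blocks. We also need estimates that are uniform as the number of nodes grows. To our knowledge, the convergence criterion and the error expansion are new even for the growth model. The main step is an elementary count of the frequencies at which a discrete shock fails to smooth the state (lemma 6.2).

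Section 2 states the main results and section 3 applies them. Section 4 returns to the look-ahead estimator, section 5 concludes, and section 6 contains the proofs.

## 2 Stationary Densities with Discretized Shocks

Consider the economy

$$X_{t+1}=AX_t+bz_{t+1},\qquad z_{t+1}=\rho z_t+\epsilon_{t+1},\qquad (\epsilon_t)\overset{\text{IID}}{\sim}N(0,\sigma^2),\tag{1}$$

where $X_t\in\mathbb R^n$, $|\rho|<1$ and $\sigma>0$. The variable of interest is $Y_t=\tau X_t$, where $\tau$ is a $d\times n$ matrix. The following is maintained throughout.

**Assumption 2.1.** The matrix $A$ is stable (its spectral radius is less than one), the vectors $b,Ab,\dots,A^{n-1}b$ span $\mathbb R^n$, and $\tau$ has rank $d$.

Put $g_k=\tau A^kb$ and $\bar g_k=\sum_{i=0}^k\rho^{k-i}g_i$. The stationary distribution of $Y_t$ is $N(0,\Sigma)$, with $\Sigma=\sigma^2\sum_k\bar g_k\bar g_k'$. This matrix is nonsingular by assumption 2.1. Let $f^*$ be the density.

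A Tauchen grid consists of $M\ge2$ points $-B,-B+h,\dots,B$, so that $2B=(M-1)h$. Let $\Pi$ map a real number to the nearest grid point. The discretized economy is

$$\hat X_{t+1}=A\hat X_t+b\hat z_{t+1},\qquad \hat z_{t+1}=\Pi(\rho\hat z_t+\epsilon_{t+1}).\tag{2}$$

Only the shock is placed on a grid. Its transition matrix $R$ is Tauchen's, and has positive entries. Hence (2) has a unique stationary distribution, under which $\tau\hat X_t$ has the law of

$$\hat Y=\sum_{k\ge0}g_k\hat z_{-k},$$

where $(\hat z_t)_{t\in\mathbb Z}$ is stationary. We measure the distance between two distributions by $2\sup_E|\mu(E)-\nu(E)|$. This is the $L_1$ distance when densities exist, and it equals 2 for mutually singular distributions.

### 2.1 Regular and Resonant Eigenvalues

Recall that an algebraic integer is a root of a monic polynomial with integer coefficients. The conjugates of an algebraic number are the roots of its minimal polynomial.

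Let $\alpha$ be an algebraic eigenvalue of $A$. Call a conjugate of $\alpha$ *missing* if it is not an eigenvalue of $A$. We say that $\alpha$ is

- *regular* if $\alpha\ne0$ and either $1/\alpha$ is not an algebraic integer or some missing conjugate has modulus less than one;
- *resonant* if $\alpha=0$, or if $1/\alpha$ is an algebraic integer and every missing conjugate has modulus greater than one.

An algebraic eigenvalue of neither type has a missing conjugate on the unit circle. If $A$ is rational, no conjugate is missing, so every eigenvalue is regular or resonant.

Regularity is shared by conjugate eigenvalues. The generalized eigenspaces of the regular eigenvalues therefore determine a real invariant subspace, which we denote by $V$.

### 2.2 Asymptotic Properties of the Discretization

**Theorem 2.1.** *Suppose that either*

*(a) all eigenvalues of $A$ are algebraic and $\tau V=\mathbb R^d$, or*

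*(b) $A$ lies outside a certain Lebesgue null set of matrices, which depends only on $n$.*

*Then there are positive constants $h_0,B_0,c,C$, depending on the model, such that for every grid with $h\le h_0$ and $B\ge B_0$, the variable $\hat Y$ has a continuous density $\hat f$ satisfying*

$$\sup_y\left|\hat f(y)-f^*(y)\Big[1+\frac{h^2}{24\sigma^2}\big(y'\Sigma^{-1}y-d\big)\Big]\right|\le C\big(h^4+e^{-cB^2}\big).\tag{3}$$

*Moreover, with $\chi_d^2$ denoting a chi-square variable,*

$$\left|\,\|\hat f-f^*\|_1-\frac{h^2}{24\sigma^2}\,\mathbb E|\chi^2_d-d|\,\right|\le C\big(h^3+e^{-cB^2}\big).\tag{4}$$

For the whole state, $\tau=I$, condition (a) requires every eigenvalue to be regular. For a scalar variable, it is enough that $\tau$ does not vanish on $V$.

The correction in (3) is what one obtains by adding $h^2/12$ to the innovation variance. This is Sheppard's correction, familiar from the theory of quantization (Widrow, Kollár and Liu, 1996). It describes the low frequencies of $\hat Y$ for every stable $A$. The difficulty lies in the high frequencies, which can destroy the density altogether.

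**Theorem 2.2.** *Let $\tau=I$ and suppose that $A$ has a resonant eigenvalue. Fix $M\ge2$, and assume that $\rho\ne0$ or that $M$ is odd. Then, for all but countably many $h>0$, the distribution of $\hat Y$ is singular with respect to Lebesgue measure, and so lies at distance 2 from $N(0,\Sigma)$.*

Both qualifications are needed. Take $n=1$ and $\rho=0$. If $A=1/3$, $M=3$ and $h$ makes the three nodes equally likely, then $\hat Y$ is uniform. If $A=1/2$ and $M=2$, it is uniform for every $h$.

**Corollary 2.1.** *Let $A$ have rational entries and let $\tau=I$. The distribution of $\hat Y$ converges to $N(0,\Sigma)$ in total variation along every sequence of grids with $h\to0$ and $B\to\infty$ if and only if $A$ is invertible and no eigenvalue of $A^{-1}$ is an algebraic integer.*

Sufficiency is theorem 2.1(a). For necessity, apply theorem 2.2 with odd $M\to\infty$ and a nonexceptional $h\in(M^{-1/2},2M^{-1/2})$.

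## 3 Applications

### 3.1 Optimal Growth

In example 2.1 of Braun, Li and Stachurski (2009), the log deviation of capital obeys

$$Y_{t+1}=\alpha Y_t+z_{t+1},$$

where $\alpha\in(0,1)$ is the capital share and $z_t$ is log productivity. A rational number is an algebraic integer only if it is an integer. Convergence therefore holds for $\alpha=0.3$, $0.33$, $0.36$ and $0.4$, and fails for $\alpha=1/2$, $1/3$ and $1/4$. Since $\mathbb E|\chi_1^2-1|=4/\sqrt{2\pi e}$, in the convergent cases

$$\|\hat f-f^*\|_1=\frac{h^2}{6\sqrt{2\pi e}\,\sigma^2}+O\big(h^3+e^{-cB^2}\big).$$

Taking $B$ to be a large multiple of $\sqrt{\log M}$ gives an error of exact order $M^{-2}\log M$.

Among algebraic capital shares, the resonant ones are the reciprocals of Pisot numbers. The only ones our theorems leave undecided are the reciprocals of Salem numbers.

### 3.2 Two Endogenous States

Now let $y_{t+1}=a_1y_t+a_2y_{t-1}+z_{t+1}$ and $X_t=(y_t,y_{t-1})'$. Table 1 records what the theorems say about convergence in total variation.

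*Table 1: Convergence in second-order models.*

| $(a_1,a_2)$ | Eigenvalues of $A^{-1}$ | Law of $(y_t,y_{t-1})$ | Law of $y_t$ |
|---|---|---|---|
| $(1.3,-0.42)$ | $10/7,\ 5/3$ | converges | converges |
| $(1.2,-0.35)$ | $10/7,\ 2$ | fails | converges |
| $(1,-0.4)$ | roots of $2x^2-5x+5$ | converges | converges |
| $(1,-0.5)$ | $1\pm i$ | fails | not decided |

In the first row, one finite-valued shock generates a continuous density on the plane. In the second, the marginal density is recovered although the joint distribution is typically singular.

## 4 Looking Ahead from the Discretized Economy

The failure in theorem 2.2 can be repaired by using the true shock distribution for the last few periods. Choose $\ell$ so that $\bar g_0,\dots,\bar g_{\ell-1}$ span $\mathbb R^d$. The choice $\ell=n$ always works. Let $q(\cdot\mid x,z)$ be the density of $Y_{t+\ell}$ given $(X_t,z_t)=(x,z)$ in the Gaussian economy (1).

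**Proposition 4.1.** *Under assumption 2.1 alone, there are constants $c,C>0$ such that, for every grid and every initial condition of (2),*

$$\limsup_{T\to\infty}\Big\|\frac1T\sum_{t=1}^Tq(\cdot\mid\hat X_t,\hat z_t)-f^*\Big\|_1\le C\big(h+e^{-cB^2}\big)\qquad\text{almost surely.}$$

In the growth model we can take $\ell=1$. The average is then the time-series look-ahead estimator of Braun, Li and Stachurski, evaluated along the discretized path. Its limiting error vanishes with $h\to0$ and $B\to\infty$ for every capital share.

## 5 Conclusion

For stable one-shock linear economies with a rational coefficient matrix and a nondegenerate state, we have determined when Tauchen's method recovers the joint stationary density of the endogenous state. We have also found the leading term of the error when it does.

The positive results are asymptotic. We have not computed $h_0$ or $B_0$, and we do not treat nonlinear policies or grids for the endogenous state. Eigenvalues that are neither regular nor resonant also remain open, apart from what theorem 2.1(b) gives. The singularity of Bernoulli convolutions at reciprocals of quartic Salem numbers (OpenAI, 2026) suggests that further failures occur there.

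## 6 Technical Appendix

We write $e(x)=e^{2\pi ix}$, and $\|x\|_{\mathbb Z}$ for the distance from $x$ to the nearest integer. Positive constants $c,C$ may change from line to line and never depend on the grid.

### 6.1 Integer Sequences Close to a Recurrence

Let $p(x)=x^r+p_1x^{r-1}+\dots+p_r$ be a real polynomial whose roots all have modulus greater than one, and put $D=1+\sum_i|p_i|$. For a real sequence $a$, define its blocks and residuals by

$$\mathbf a_k=(a_{k-r+1},\dots,a_k)',\qquad \delta_k(a)=a_k+p_1a_{k-1}+\dots+p_ra_{k-r}.$$

Blocks carry the maximum norm. Call a sequence *exact* if its residuals vanish.

We have $\mathbf a_k=H\mathbf a_{k-1}+(0,\dots,0,\delta_k(a))'$, where $H$ is the companion matrix of $p$. Here $\|H\|\le D$, and $\|H^{-j}\|\le C\vartheta^{-j}$ for some $\vartheta>1$. Two facts follow.

**(P1)** If $u$ is exact, then $c\vartheta^j|\mathbf u_k|\le|\mathbf u_{k+j}|\le D^j|\mathbf u_k|$ for $j\ge0$.

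**(P2)** There is $C_0\ge1$ with the following property. If $|\delta_k(a)|\le\eta$ for $k'<k\le k''$, then the exact sequence with $\mathbf u_{k''}=\mathbf a_{k''}$ satisfies $|\mathbf u_k-\mathbf a_k|\le C_0\eta$ for $k'\le k\le k''$.

We say that $p$ has *short runs* if there are $\eta_0,\Lambda>0$ such that, for every integer sequence $(a_k)_{1-r\le k\le L}$,

$$\mathbf a_0\ne0\ \text{ and }\ \max_{1\le k\le L}|\delta_k(a)|\le\eta_0\quad\Longrightarrow\quad L\le\Lambda(1+\log|\mathbf a_0|).\tag{5}$$

The next lemma adapts known arguments. Part (i) is of the type used for logarithmic Fourier decay by Bufetov and Solomyak (2014, proposition 5.5); see also Varjú and Yu (2020). Part (ii) uses the method of Pisot (1938), Erdős (1940) and Kahane (1971), which Solomyak (2022) applies to self-affine measures.

**Lemma 6.1.** *(i) Suppose that each root of $p$ is algebraic, and either is not an algebraic integer or has a conjugate $\theta$ with $|\theta|>1$ and $p(\theta)\ne0$. Then $p$ has short runs.*

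*(ii) Lebesgue almost every $p$ with all roots outside the closed unit disk has short runs.*

*Proof.* (i) Let $q_1,\dots,q_r$ be the integer minimal polynomials of the roots of $p$, listed with multiplicity. Then $p$ divides $Q=q_1\cdots q_r$ in $\mathbb R[x]$. Let $S$ be the forward shift. Identities between finite sequences below hold wherever both sides are defined, and we may assume $L>3\deg Q$.

Let $a$ satisfy the hypotheses in (5). For small $\eta_0$, the integer sequence $Q(S)a=(Q/p)(S)p(S)a$ has entries of modulus less than one, so it vanishes. Take the least $j$ with $(q_1\cdots q_j)(S)a=0$, and set

$$v=(q_1\cdots q_{j-1})(S)a,\qquad m=\deg q_j.$$

Index $v$ from zero. It is a nonzero integer sequence annihilated by $q_j(S)$, so its first $m$ terms are not all zero. These terms are bounded by $C|\mathbf a_0|$. Also, $p(S)v$ is bounded by $C$.

Choose a root $\theta$ of $q_j$ that is not an algebraic integer, or else one with $|\theta|>1$ and $p(\theta)\ne0$. The coefficients of $q_j(x)/(x-\theta)$ are integer polynomials in $\theta$ of degrees $m-1,\dots,0$, so they form a rational basis of $\mathbb Q(\theta)$. Multiply them by a fixed positive integer to obtain algebraic integers $\gamma_0,\dots,\gamma_{m-1}$. Then

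$$w_k:=\sum_{i=0}^{m-1}\gamma_iv_{k+i}=\theta^kw_0\qquad(0\le k\le L-C).$$

Each $w_k$ is an algebraic integer, $w_0\ne0$, and all conjugates of $w_0$ are bounded by $C|\mathbf a_0|$. The field norm $\mathrm N(w_0)$ is a nonzero integer.

If $\theta$ is not an algebraic integer, it has negative valuation at some prime ideal. The valuation of $w_0$ at that ideal is then at least $L-C$. Hence

$$2^{L-C}\le|\mathrm N(w_0)|\le(C|\mathbf a_0|)^m.$$

In the other case, $p(\theta)w=p(S)w$ is bounded by $C$, so $|\theta|^{L-C}|w_0|\le C$. From $|\mathrm N(w_0)|\ge1$ we get $|w_0|\ge(C|\mathbf a_0|)^{1-m}$. Either case gives (5).

(ii) Fix $p_1,\dots,p_{r-1}$, and let $p_r$ range over a compact interval on which all roots lie outside the closed unit disk. The constants in (P1) and (P2) can be chosen uniformly. Take $\eta_0$ with $2\eta_0(D+1)<1$ and $C_0\eta_0\le1/2$.

Fix $\Lambda>2r$. Every value of $p_r$ without short runs admits a sequence satisfying the hypotheses in (5) with $L=\lceil\Lambda(1+\log|\mathbf a_0|)\rceil$. Let $a,\tilde a$ be such sequences for $p_r,\tilde p_r$, and suppose that they agree up to index $r$.

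We claim that they agree throughout. Suppose that they agree before an index $k$ with $r<k\le L$. Comparing earlier residuals gives

$$|p_r-\tilde p_r|\max_{l<k-r}|a_l|\le2\eta_0.$$

The maximum is at least one, so $|a_{k-r}|\le D\max_{l<k-r}|a_l|$. Thus $|a_k-\tilde a_k|\le2\eta_0(1+D)<1$, which proves the claim.

It follows that $|p_r-\tilde p_r|\le2\eta_0/|\mathbf a_{L-r}|\le C\vartheta^{-L}$, by (P1) and (P2). There are at most $Cm^{2r}$ initial segments $(a_{1-r},\dots,a_r)$ with $|\mathbf a_0|=m$. The exceptional values of $p_r$ therefore have measure at most

$$C\sum_{m\ge1}m^{2r}\vartheta^{-\Lambda(1+\log m)},$$

which tends to zero as $\Lambda\to\infty$. The set of $p$ without short runs is Borel, so Fubini's theorem finishes the proof. □

Suppose now that $p$ has short runs, and put $\eta=\min\{\eta_0/2,\,1/(4C_0)\}$. A *rounded sequence* is an integer sequence $(a_k)_{k\le0}$ such that $|a_k-u_k|\le1/2$ for all $k\le0$ and some exact $u$. By (P1) it vanishes for all sufficiently negative $k$, and its residuals are bounded by $D/2$. An index $k$ is a *break* if $|\delta_k(a)|>\eta$.

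**Lemma 6.2.** *If $p$ has short runs, there is $C_1$ such that, for every $J\ge0$, at most $C_1^J$ rounded sequences have exactly $J$ breaks.*

Short runs allow the breaks to spread over an interval of length exponential in $J$. Counting their positions directly would give only $C^{J^2}$. The proof shows that a break whose position is hard to predict must be followed by other breaks at many scales.

*Proof.* The first nonzero term of a sequence is its first break, so the case $J=0$ is trivial. Let $a$ have breaks $k_1<\dots<k_J$. Away from a break, $a_k$ is determined by earlier terms, because $\eta<1/2$. At a break there are at most $D+1$ possibilities. It remains to encode the positions.

*Step 1: encoding.* For $i\ge2$, continue $(a_k)_{k\le k_{i-1}}$ by integers without making a break, for as long as possible but not beyond index 0. This continuation $a^*$ is unique. Its last index $k_i^*\ge k_i-1$ depends only on $(a_k)_{k\le k_{i-1}}$. Set

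$$m_i=\min\{k_i-k_{i-1},\ |k_i^*-k_i|\}.$$

For $i=1$, take $a^*=0$, $k_1^*=0$ and $m_1=|k_1|$. Given $m_i$ and the sequence up to the previous break, there are at most three possibilities for $k_i$. Hence each vector $(m_1,\dots,m_J)$ arises from at most $[3(D+1)]^J$ sequences.

*Step 2: forced breaks.* There are integers $j_0\ge1$ and $\Gamma\ge2$, depending only on $p$, such that for integers $j\ge j_0$,

$$\Gamma j\le m_i\quad\Longrightarrow\quad a\text{ has a break in }(k_i+j,\ k_i+\Gamma j].\tag{6}$$

Indeed, the hypothesis gives $m_i\ge2$, and hence $k_i^*\ge k_i+\Gamma j$. Let $v=a-a^*$. It vanishes before $k_i$. Since $k_i$ is a break of $a$ but not of $a^*$, we have $1\le|v_{k_i}|\le D$.

By (P2) applied to $a^*$, there is an exact $w$ with $|\mathbf v_k-\mathbf w_k|\le3/4$ for $k_i\le k\le k_i^*$. In particular, $1/4\le|\mathbf w_{k_i}|\le D+1$. By (P1), a suitable $j_0$ ensures that

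$$\mathbf v_{k_i+j}\ne0\qquad\text{and}\qquad\log|\mathbf v_{k_i+j}|\le Cj.$$

Take $\Gamma>1+\Lambda(1+C)$. Then (5) gives $k\in(k_i+j,k_i+\Gamma j]$ with $|\delta_k(v)|>\eta_0\ge2\eta$. Since $|\delta_k(a^*)|\le\eta$, this index is a break of $a$.

*Step 3: summing over scales.* For $l\ge0$, put

$$j_l=j_0(\Gamma+2)^l,\qquad I_l=\{i:m_i\ge j_{l+1}\}.$$

Let $N_l$ be the least number of closed intervals of length $j_l$ needed to cover the breaks. For each $i\in I_l$, use (6) to choose a break $k_i'\in(k_i+j_l,k_i+\Gamma j_l]$.

If $i<i'$ both belong to $I_l$, then $k_{i'}-k_i\ge m_{i'}\ge(\Gamma+2)j_l$. The $2|I_l|$ points $k_i,k_i'$ are therefore pairwise more than $j_l$ apart, and lie in distinct intervals of a minimal cover. The two intervals containing $k_i$ and $k_i'$ fit inside one interval of length $j_{l+1}$. Thus $N_{l+1}\le N_l-|I_l|$, and

$$\sum_{l\ge0}|I_l|\le N_0\le J.$$

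Let $l_i$ be the number of $l$ with $i\in I_l$. Then $\sum_il_i\le J$ and $0\le m_i<j_{l_i+1}$. There are at most $\binom{2J}{J}\le4^J$ vectors $(l_i)$. Each allows at most

$$\prod_ij_{l_i+1}\le j_0^J(\Gamma+2)^{2J}$$

vectors $(m_i)$. The lemma follows with $C_1=12(D+1)j_0(\Gamma+2)^2$. □

### 6.2 Convergence

We first attach a polynomial $p$ to the economy.

In case (a) of theorem 2.1, let $F$ be the product of the $n$-th powers of the integer minimal polynomials of the eigenvalues that are not regular. No regular eigenvalue is a root of $F$, so $F(A)\mathbb R^n=V$. Let $p$ be the characteristic polynomial of $(A|_V)^{-1}$. It has short runs by lemma 6.1(i).

In case (b), take $F=1$ and let $p$ be the characteristic polynomial of $A^{-1}$. The rational map from $A$ to the coefficients of $p$ is a submersion at inverses of companion matrices, and hence off a null algebraic set. It therefore pulls null sets back to null sets. By lemma 6.1(ii), the stable matrices that are singular or for which $p$ lacks short runs form a null set. This is the set excluded in (b).

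In either case, define for $x\in\mathbb R^d$

$$u^x_{-k}=x'\tau A^kF(A)b=\sum_iF_i\,x'g_{k+i}\qquad(k\ge0),\tag{7}$$

where the $F_i$ are the integer coefficients of $F$. The sequence $u^x$ is exact by the Cayley–Hamilton theorem. The vectors $\tau A^kF(A)b$ span $\mathbb R^d$, so $x\mapsto\mathbf u_0^x$ is injective and $|\mathbf u^x_0|\ge c|x|$.

Round $u^x$ to the nearest integers, with ties rounded up, and let $J(x)$ be the number of breaks. The set of $x$ producing a given rounded sequence has diameter at most $C$. Lemma 6.2 therefore gives

$$\int_{\mathbb R^d}e^{-KJ(x)}dx<\infty\qquad\text{whenever }K>\log C_1.\tag{8}$$

Let $\varphi(s)=\mathbb E\,e(s'\hat Y)$, and let $\Pi_\infty$ denote rounding to the infinite lattice $B+h\mathbb Z$.

**Lemma 6.3.** *Under the conditions of theorem 2.1, for each $K>0$ there is $C_K$ such that, for all sufficiently small $h$ and large $B$,*

$$|\varphi(s)|\le C_K\big(1+\min\{|s|,1/h\}\big)^{-K}e^{-KJ(hs)}\qquad(s\in\mathbb R^d).$$

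*Proof.* Let $E_t$ be the diagonal matrix with entries $e(tv/h)$, where $v$ runs over the grid. We first bound $RE_tR$ as an operator in the supremum norm.

Take a function $G$ on the grid with $|G|\le1$. The function $W(v)=\mathbb E\,G(\Pi(\rho v+\epsilon))$ is defined for all real $v$, is bounded by one, and has Lipschitz constant at most $1/\sigma$. For a grid point $z$,

$$(RE_tRG)(z)=\mathbb E[e(tv/h)W(v)],\qquad v=\Pi(\rho z+\epsilon).$$

Replacing $\Pi$ by $\Pi_\infty$ in the definition of $v$ changes this by at most $2\mathbb P\{|\epsilon|>(1-|\rho|)B\}$.

The probabilities $\omega_v$ of $\Pi_\infty(\rho z+\epsilon)$ satisfy $\sum_v|\omega_{v+h}-\omega_v|\le h/\sigma$. Summation by parts gives

$$|1-e(t)|\,\Big|\sum_ve(tv/h)\,\omega_vW(v)\Big|\le2h/\sigma.$$

Hence $\|RE_tR\|\le Ce^{-cB^2}+Ch/\|t\|_{\mathbb Z}$. Given $\lambda\in(0,1)$, we can thus choose $T\ge1$ so that, for large $B$,

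$$\|RE_tR\|\le\lambda^2\qquad\text{whenever }\|t\|_{\mathbb Z}\ge Th.$$

Put $t_k=hs'g_k$, and let $\psi$ be the stationary row vector of $R$. Then

$$\varphi(s)=\lim_{L\to\infty}\psi RE_{t_L}RE_{t_{L-1}}\cdots RE_{t_0}R\mathbf 1.$$

All the matrices have norm at most one. Grouping the factors $RE_{t_k}R$ with even $k$ gives one bound on $|\varphi(s)|$, and grouping those with odd $k$ gives another. Their geometric mean yields

$$|\varphi(s)|\le\lambda^N,\qquad N=\#\{k\ge0:\|t_k\|_{\mathbb Z}\ge Th\}.\tag{9}$$

It remains to bound $N$ from below. Write $u=u^{hs}$ and $T'=T\sum_i|F_i|$. Let $N'$ count the indices $k\le0$ with $\|u_k\|_{\mathbb Z}\ge T'h$. By (7), $N'\le(1+\deg F)N$.

At a break $k$, one of $u_{k-r},\dots,u_k$ is farther than $\eta/D$ from the integers. Once $T'h\le\eta/D$, it follows that $J(hs)\le(r+1)N'$.

Next, $|\mathbf u_k|\to0$ as $k\to-\infty$, and $|\mathbf u_{k-1}|\ge|\mathbf u_k|/D$. The numbers $|\mathbf u_k|$ therefore visit every interval $(x/D,x]$ with $0<x\le|\mathbf u_0|$. For $s\neq0$, at least

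$$\log_D\frac{\min\{ch|s|,1/2\}}{T'h}-1$$

of them lie in $[T'h,1/2]$. Each such block contains a term counted by $N'$, and each term belongs to at most $r$ blocks.

Averaging the two bounds gives

$$N\ge c_1\Big[J(hs)+\log\big(1+\min\{|s|,1/h\}\big)\Big]-C_T,$$

where $c_1>0$ does not depend on $\lambda$ or $T$. Take $\lambda=e^{-K/c_1}$ in (9). □

*Proof of theorem 2.1.* Fix $K>\max\{2d+4,\log C_1\}$, and take $h\le1$ small and $B$ large enough for lemma 6.3. By that lemma and (8), $\varphi$ is integrable, so $\hat Y$ has a continuous density. For any fixed $c_0\in(0,1]$ they also give

$$\int_{|s|>c_0/h}|\varphi(s)|\,ds\le Ch^{K-d}\le Ch^4.\tag{10}$$

For the low frequencies, put $\xi_t=\hat z_t-\rho\hat z_{t-1}$, so that $\hat Y=\sum_k\bar g_k\xi_{-k}$. Let $U$ be uniform on $[-h/2,h/2]$ and independent of $\epsilon$. Let $\omega$ be the density of $\epsilon+U$, and set

$$\beta(u)=\mathbb E\,e(u(\epsilon+U))=e^{-2\pi^2\sigma^2u^2}\,\frac{\sin\pi hu}{\pi hu}.$$

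The variable $\Pi_\infty(\rho z+\epsilon)-\rho z$ takes each value $v$ in a translate of $h\mathbb Z$ with probability $h\omega(v)$. By Poisson summation, its characteristic function differs from $\beta(u)$ by at most $\sum_{j\ne0}|\beta(u+j/h)|$. For $|u|\le1/(2h)$ this sum is at most $C|u|e^{-c/h^2}$, because $|\sin\pi(hu+j)|\le\pi h|u|$.

Also, $\mathbb E|(\Pi-\Pi_\infty)(\rho z+\epsilon)|\le Ce^{-cB^2}$ for $|z|\le B$. With $\zeta=e^{-c/h^2}+e^{-cB^2}$, we obtain

$$\big|\mathbb E[e(u\xi_t)\mid\hat z_{t-1},\hat z_{t-2},\dots]-\beta(u)\big|\le C\zeta|u|\qquad(|u|\le1/(2h)).$$

Choose $c_0$ with $c_0\max_k|\bar g_k|\le1/2$, and put $\varphi_1(s)=\prod_k\beta(s'\bar g_k)$. Apply the last bound successively to $\xi_0,\xi_{-1},\dots$. Since $\sum_k|\bar g_k|<\infty$,

$$|\varphi(s)-\varphi_1(s)|\le C\zeta|s|\qquad(|s|\le c_0/h).$$

Let $\varphi^*(s)=e^{-2\pi^2s'\Sigma s}$, so that $|\varphi_1|\le\varphi^*$. On the same range of $s$, lemma 6.3 also bounds the difference by $C(1+|s|)^{-K}$. Integrate the geometric mean of the two bounds, and use (10) and the Gaussian tail of $\varphi^*$ for the remaining frequencies. This gives

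$$\int|\varphi-\varphi_1|\le C(\zeta^{1/2}+h^4).$$

The ratio $\varphi_1/\varphi^*$ is the characteristic function of $\sum_k\bar g_kU_k$, where the $U_k$ are independent copies of $U$. This vector is symmetric, is bounded by $Ch$, and has covariance $h^2\Sigma/(12\sigma^2)$. Therefore

$$\varphi_1(s)=\varphi^*(s)\Big[1-\frac{\pi^2h^2}{6\sigma^2}s'\Sigma s+O(h^4|s|^4)\Big].$$

The Fourier transform of $f^*(y)(y'\Sigma^{-1}y-d)$ is $-4\pi^2(s'\Sigma s)\varphi^*(s)$. Fourier inversion now gives (3), after adjusting $c$.

For (4), let $\Delta$ be the difference inside the absolute value in (3). We have $|\hat z_{t+1}|\le|\rho||\hat z_t|+|\epsilon_{t+1}|+h/2$. By stationarity and Minkowski's inequality, each moment of $\hat z_t$, and hence of $\hat Y$, is bounded uniformly over grids with $h\le1$. So $\int|y|^{3d}|\Delta(y)|\,dy\le C$, and

$$\|\Delta\|_1\le C\inf_{L>0}\big(L^d\|\Delta\|_\infty+L^{-3d}\big)\le C\|\Delta\|_\infty^{3/4}.$$

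Under $f^*$, the variable $y'\Sigma^{-1}y$ is $\chi_d^2$. The triangle inequality gives (4). □

### 6.3 Singularity and Look-Ahead

The next proof uses the nonvanishing Fourier coefficients of Erdős (1939) and a law of pure type in the manner of Jessen and Wintner (1935). For independent shocks, Brémont (2021) studies the exceptional probabilities at which such coefficients vanish.

*Proof of theorem 2.2.* If $v'A=0$ for some real $v\ne0$, then $v'\hat X_t=(v'b)\hat z_t$ takes finitely many values, and the distribution is singular. Assume then that $A$ is invertible.

The transition kernel of (2) is a mixture of invertible affine maps of $\hat X$, so it preserves both absolute continuity and singularity in that coordinate. The absolutely continuous part of the stationary distribution is therefore invariant. By uniqueness, it is either zero or the whole distribution. It suffices to show that the characteristic function does not vanish at infinity.

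Let $\theta$ be the reciprocal of a resonant eigenvalue, and let $\theta_1,\dots,\theta_m$ be those of its conjugates that are eigenvalues of $A^{-1}$. The others have modulus less than one. Put $u_l=\sum_j\theta_j^l\in\mathbb R$, and let $w_l$ be $u_l$ minus a nearest integer. The trace of $\theta^l$ is an integer for $l\ge0$, and $u_l$ decays geometrically as $l\to-\infty$. Hence $\sum_{l\in\mathbb Z}|w_l|<\infty$.

Choose left eigenvectors with $v_j'A^{-1}=\theta_jv_j'$. By assumption 2.1 they can be normalized so that $v_j'b=1$. Set $s_N=\operatorname{Re}\sum_j\theta_j^Nv_j$. Then $s_N'A^kb=u_{N-k}$. Since $s_N'=s_0'A^{-N}$, $s_0\ne0$ and $I-A^2$ is invertible, we have $|s_N-s_{N-2}|\to\infty$.

Label the nodes by $\nu_t=(\hat z_t+B)/h\in\{0,\dots,M-1\}$. The vector $Z=\sum_kA^kb\,\nu_{-k}$ is an invertible affine image of $\hat Y$. By stationarity,

$$\mathbb E\,e\big((s_N-s_{N-2})'Z\big)=\mathbb E\,e\Big(\sum_{l\le N}(w_l-w_{l-2})\nu_l\Big)\longrightarrow\Phi(h):=\mathbb E\,e\Big(\sum_{l\in\mathbb Z}w_l(\nu_l-\nu_{l+2})\Big).$$

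We show that $\Phi$ is real analytic on $(0,\infty)$ and not identically zero. Its zeros are then countable, which proves the theorem.

The entries of $R=R_h$ are entire functions of $h$, and its rows sum to one for complex $h$ as well. In a small complex neighborhood of any positive $h$, the eigenvalue 1 is simple and the other eigenvalues stay in a disk of radius less than one. On such a neighborhood the powers of $R_h$ are bounded in norm by a constant $\kappa$, and the stationary vector $\psi_h$ is holomorphic and bounded.

For real $h>0$,

$$\Phi(h)=\lim_{N\to\infty}\psi_h\prod_{l=-N}^N(R_hG_l)\mathbf 1,$$

where $G_l$ is diagonal with entries $e((w_l-w_{l-2})\nu)$. Writing $G_l=I+(G_l-I)$ and expanding bounds the matrix product by $\kappa\prod_l(1+\kappa\|G_l-I\|)<\infty$. Vitali's theorem gives analyticity.

Finally, let $h\to\infty$ with $M$ fixed, and put $x_t=\hat z_t/h$. This variable takes values in a fixed symmetric set of integers or half-integers. If $\rho=0$ and $M$ is odd, then $\mathbb P\{x_t=0\}\to1$.

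If $\rho\ne0$, consider the event $|\epsilon_1|/h<\min\{|\rho|,1-|\rho|\}/2$, whose probability tends to one. On it, $|x_1|\le|x_0|$, and $x_1$ is zero or has the sign of $\rho x_0$. Stationarity gives $\mathbb E|x_1|=\mathbb E|x_0|$, so $\mathbb P\{|x_1|<|x_0|\}\to0$. Thus $x_1=\operatorname{sgn}(\rho)x_0$ with probability tending to one.

In both cases $\mathbb P\{\nu_0=\nu_2\}\to1$. Since $(w_l)$ is summable, $\Phi(h)\to1$. □

*Proof of proposition 4.1.* Let $(X_t,z_t)$ be a stationary path of (1) driven by the same innovations. Then

$$|\hat z_t-z_t|\le|\rho|\,|\hat z_{t-1}-z_{t-1}|+h/2+\big(|\epsilon_t|-(1-|\rho|)B\big)^+.$$

By the strong law and $\sum_k\|A^k\|<\infty$, the time average of $|\hat X_t-X_t|+|\hat z_t-z_t|$ has upper limit at most $C(h+e^{-cB^2})$ almost surely.

The density $q(\cdot\mid x,z)$ is Gaussian, with a fixed nonsingular covariance and a mean linear in $(x,z)$. It is therefore a Lipschitz map into $L_1$. By the ergodic theorem for Banach-valued variables, the time average of $q(\cdot\mid X_t,z_t)$ converges to $f^*$ in $L_1$ almost surely. The triangle inequality completes the proof. □

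## References

[1] Braun, R. A., H. Li and J. Stachurski, 2009, "Computing Densities and Expectations in Stochastic Recursive Economies: Generalized Look-Ahead Techniques," CIRJE-F-620, University of Tokyo.

[2] Brémont, J., 2021, "Self-Similar Measures and the Rajchman Property," *Annales Henri Lebesgue*, 4, 973–1004.

[3] Bufetov, A. I. and B. Solomyak, 2014, "On the Modulus of Continuity for Spectral Measures in Substitution Dynamics," *Advances in Mathematics*, 260, 84–129.

[4] Erdős, P., 1939, "On a Family of Symmetric Bernoulli Convolutions," *American Journal of Mathematics*, 61, 974–976.

[5] Erdős, P., 1940, "On the Smoothness Properties of a Family of Bernoulli Convolutions," *American Journal of Mathematics*, 62, 180–186.

[6] Farmer, L. E. and A. A. Toda, 2017, "Discretizing Nonlinear, Non-Gaussian Markov Processes with Exact Conditional Moments," *Quantitative Economics*, 8, 651–683.

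[7] Garsia, A. M., 1962, "Arithmetic Properties of Bernoulli Convolutions," *Transactions of the American Mathematical Society*, 102, 409–432.

[8] Jessen, B. and A. Wintner, 1935, "Distribution Functions and the Riemann Zeta Function," *Transactions of the American Mathematical Society*, 38, 48–88.

[9] Kahane, J.-P., 1971, "Sur la distribution de certaines séries aléatoires," *Mémoires de la Société Mathématique de France*, 25, 119–122.

[10] Kittle, S., 2021, "Absolutely Continuous Self-Similar Measures with Exponential Separation," arXiv:2103.12684.

[11] Kittle, S. and C. Kogler, 2024, "On Absolute Continuity of Inhomogeneous and Contracting on Average Self-Similar Measures," arXiv:2409.18936.

[12] Kittle, S. and C. Kogler, 2026, "On $L^p$ Density of Self-Similar Measures and Bernoulli Convolutions," arXiv:2611.17277.

[13] Kopecky, K. A. and R. M. H. Suen, 2010, "Finite State Markov-Chain Approximations to Highly Persistent Processes," *Review of Economic Dynamics*, 13, 701–714.

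[14] Mitra, T., L. Montrucchio and F. Privileggi, 2003, "The Nature of the Steady State in Models of Optimal Growth under Uncertainty," *Economic Theory*, 23, 39–71.

[15] OpenAI, 2026, "Arithmetic Classification and Non-Pisot Singularity for Bernoulli Convolutions," preprint, github.com/openai/math.

[16] Pisot, C., 1938, "La répartition modulo 1 et les nombres algébriques," *Annali della Scuola Normale Superiore di Pisa*, 7, 205–248.

[17] Santos, M. S. and A. Peralta-Alva, 2005, "Accuracy of Simulations for Stochastic Dynamic Models," *Econometrica*, 73, 1939–1976.

[18] Solomyak, B., 2022, "Fourier Decay for Homogeneous Self-Affine Measures," *Journal of Fractal Geometry*, 9, 193–206.

[19] Tauchen, G., 1986, "Finite State Markov-Chain Approximations to Univariate and Vector Autoregressions," *Economics Letters*, 20, 177–181.

[20] Varjú, P. P., 2019, "Absolute Continuity of Bernoulli Convolutions for Algebraic Parameters," *Journal of the American Mathematical Society*, 32, 351–397.

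[21] Varjú, P. P. and H. Yu, 2020, "Fourier Decay of Self-Similar Measures and Self-Similar Sets of Uniqueness," arXiv:2004.09358.

[22] Widrow, B., I. Kollár and M.-C. Liu, 1996, "Statistical Theory of Quantization," *IEEE Transactions on Instrumentation and Measurement*, 45, 353–361.

[23] "Absolute Continuity and Sharp $L^r$ Thresholds for Rational Bernoulli Convolutions," 2026, arXiv:2612.33422.

[24] "Absolute Continuity and Sharp Integrability Thresholds for Algebraic Bernoulli Convolutions Outside the Salem Case," 2026, arXiv:2612.39357.
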